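# Upper Degree-Constrained Partial Orientations with Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial orientation directs some edges of a graph while respecting upper bounds on every in-degree and out-degree. Gabow [6] approximates the maximum number of directed edges within $3/4$, and Cygan and Kociumaka [4] improve this to $4/5-\epsilon$. We allow each edge an arbitrary nonnegative profit. For this problem the best ratio we know of in the literature is $2/3-\epsilon$, from weighted 3-set packing. We give a deterministic algorithm with ratio $5/6-\epsilon$. For fixed $\epsilon>0$ it runs in polynomial time on explicitly listed multigraphs. If the profit of an edge may also depend on its direction, the same method achieves ratio $0.83$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with nonnegative integers $\mathrm{in}(v),\mathrm{out}(v)$ at each vertex. It has no loops, and parallel edges are listed individually. Each edge has two directed versions, called *arcs*. A *partial orientation* is a set of arcs containing at most one version of each edge. It is *feasible* if at most $\mathrm{in}(v)$ of its arcs enter, and at most $\mathrm{out}(v)$ leave, each vertex $v$.

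Every arc $a$ has a rational *profit* $c(a)\ge 0$, and the goal is a feasible partial orientation of greatest total profit. Profits are *symmetric* if the two arcs of each edge have equal profit. With unit profits this is the problem of Gabow [6].

His motivation was a two-day program in which each student requests two subjects and takes one per day. Subjects are vertices, students are edges, and the degree bounds are room sizes. Symmetric profits express priorities among the students. General profits also express a preferred order for the two subjects. A forbidden order can be modeled by giving its arc profit 0.

### Previous Work

Frank and Gyárfás [5] decide in polynomial time whether all the edges can be oriented. For unit profits, Gabow [6] proves MAXSNP-hardness and obtains ratio $3/4$ by iterated rounding. He also shows that the natural LP has integrality gap at least $5/4$, so comparison with that LP cannot certify a ratio above $4/5$. Cygan and Kociumaka [4] reach $4/5-\epsilon$ by local search with exchanges of logarithmic size. Both analyses rest on counting arguments that use unit profits.

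With profits, the reduction to 3-dimensional matching in [6] gives an instance of weighted 3-set packing. There Berman [2] achieves ratio $1/2-\epsilon$, Thiery and Ward [10] achieve $1/1.786$, and Wang, Yu and Yu [11] achieve $2/3-\epsilon$. We know of no better published bound for our problem, even with symmetric profits.

We borrow several tools.

- The set packing algorithms just cited run local search on a modified objective, and so do we.
- Our objective changes over time by the regret matching rule of Hart and Mas-Colell [7], an instance of Blackwell's approachability method [3]. Niazadeh et al. [9] apply approachability to the local steps of an approximation algorithm for a different purpose, online learning.
- We cut large exchanges into small ones by Baker's shifting technique [1], and we treat repeated copies of an arc by level sets, as in [11, Lemma 3].
- The observation that edges oriented oppositely in two solutions are the obstacle to local search is from [4]. So is the idea of organizing the common edges of two solutions into paths.

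### Our Results

For symmetric profits and any fixed $\epsilon>0$ we achieve ratio $5/6-\epsilon$ (Theorem 3.2). This extends the approximation theorems of [6] and [4] to weighted edges, with a better ratio than either. For general profits we achieve ratio $0.83$ (Theorem 3.4). The algorithms are deterministic and polynomial, although the exponent is large. The guarantees are relative to the integral optimum and say nothing new about the integrality gap.

The algorithm computes many local optima and returns the best. Between searches, each edge updates a probability distribution that serves as its guess about the optimum solution. It then reweights its two arcs accordingly.

Section 2 develops the method and obtains $4/5-\epsilon$ for symmetric profits. Section 3 adds a second family of exchanges and proves the two main theorems. Section 4 shows that a single search with bounded exchanges, using the true profits, can stop at $4/5$ for unit profits and at $2/3$ for general profits.

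We write $m=|E|$ and let OPT be the optimum profit. The reverse of arc $a$ is $\bar a$. For a function $w$ on arcs, $w(X)=\sum_{a\in X}w(a)$. For a real number $x$, $x^+=\max\{x,0\}$.

## 2 The Basic Algorithm

### 2.1 Approach

We first normalize the profits. Discard every edge neither of whose arcs is feasible by itself. If the profits are not symmetric, also give profit 0 to every arc that is infeasible by itself. Now no profit exceeds OPT. Ignoring the trivial case where all profits vanish, scale so that
$$c(a)\le 1\le \mathrm{OPT}\qquad\text{for every arc } a.$$

Let $w\ge0$ be auxiliary *weights* on the arcs. A feasible partial orientation $F$ is *$k$-optimal* for $w$ if no feasible $F'$ with $|F\oplus F'|\le k$ has $w(F')>w(F)$. Throughout Sections 2 and 3 we take
$$\ell=\lceil 14/\epsilon\rceil,\qquad k=4\cdot 9^\ell .$$

An edge $e$ with arcs $a,\bar a$ has three *states*: $a$, $\bar a$ and $\bot$ (unoriented). Its state in $F$ is $F(e)$. Set $c(\bot)=w(\bot)=0$.

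The algorithm has two rational parameters, $\beta\in[0,1]$ and $\gamma\in[1,2]$. For states $f,o$ of the same edge, define the *charge*
$$
h(f,o)=\begin{cases}
(1-\beta)\min\{w(f),\,w(o)/2\} & \text{if $f$ and $o$ are opposite arcs},\\
\beta\, w(f) & \text{if } o=\bot,\\
0&\text{otherwise,}
\end{cases}
$$
and the *regret*
$$r(f,o)=c(o)-w(o)+w(f)-\gamma c(f)+h(f,o).$$
Here $f$ stands for the state in a local optimum and $o$ for the state in a global optimum. We need two properties of the parameters.

**(I)** For any weights $w\ge 0$, any $k$-optimal $F$ and any feasible $O$,
$$w(O)\le w(F)+\sum_{e\in E}h(F(e),O(e))+\frac{w(O)+w(F)}{\ell}.$$

**(II)** Given an edge and a rational probability distribution $\pi$ on its states, we can compute in polynomial time rational weights $0\le w\le\gamma c$ on its two arcs such that
$$\sum_o\pi(o)\,r(f,o)\le 0\qquad\text{for each of the three states } f.$$

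Property (I) distributes the loss of local search among the edges. Property (II) says that an edge which knows the distribution of $o$ can cover its share, whatever state the search gives it.

Here is the algorithm. Let $M=\ell m$. Each edge $e$ keeps a number $S_e(o)$ for each of its states $o$, initially 0. Perform $M^2$ rounds of the following steps.

1. For each edge $e$, let $\pi_e(o)$ be proportional to $S_e(o)^+$. If all three of these values are 0, let $\pi_e$ be uniform.
2. For each edge $e$, compute the weights given by (II) for $\pi_e$, and round them down to multiples of $1/M$.
3. Starting from the empty set, make improving exchanges until the solution $F$ is $k$-optimal for the rounded weights.
4. For each edge $e$ and state $o$, add $r(F(e),o)-1/M$ to $S_e(o)$. The regret is evaluated with the rounded weights.

Return the most profitable $F$ found in any round.

**Lemma 2.1** *If (I) and (II) hold, the algorithm returns a solution of profit at least $(1/\gamma-\epsilon)\mathrm{OPT}$. Its running time is $m^{O(k)}$ times a polynomial in the input size and $1/\epsilon$.*

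**Proof:** Fix an edge $e$ and a round, and let $\Delta(o)$ be the increment in Step 4. Rounding the weights down increases the term $-w(o)$ of the regret by at most $1/M$, and it increases no other term. So (II) gives $\sum_o\pi_e(o)\Delta(o)\le0$. By the choice of $\pi_e$,
$$\sum_o S_e(o)^+\Delta(o)\le 0.$$

Since $0\le c\le1$ and $0\le w\le2$, we have $|\Delta(o)|\le5$. Any reals $S,\Delta$ satisfy $((S+\Delta)^+)^2\le(S^++\Delta)^2$. Hence each round increases $\sum_o (S_e(o)^+)^2$ by at most $75$. At the end every $S_e(o)$ is therefore at most $9M$. Writing avg for the average over the $M^2$ rounds,
$$\operatorname{avg}\ r(F(e),o)\le 10/M\qquad\text{for every edge $e$ and state $o$.}\tag{1}$$

Let $O$ be an optimum solution. In every round $w\le 2c$, so $w(O)+w(F)\le4\,\mathrm{OPT}$. Property (I) and the definition of regret give
$$c(O)-\gamma c(F)\le\sum_e r(F(e),O(e))+4\,\mathrm{OPT}/\ell .$$
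Average this over the rounds, and apply (1) with $o=O(e)$. Since $m/M=1/\ell\le \mathrm{OPT}/\ell$,
$$\mathrm{OPT}-\gamma\operatorname{avg}\ c(F)\le 14\,\mathrm{OPT}/\ell\le\epsilon\,\mathrm{OPT}.$$
This proves the ratio.

In Step 3, $w(F)$ is a multiple of $1/M$ between 0 and $2m$. So a round makes at most $2mM$ exchanges, each found by enumeration in time $m^{O(k)}$. All increments to $S_e(o)$ have a common denominator determined by $M,\beta,\gamma$ and the two profits of $e$. Thus all numbers have polynomial length. □

### 2.2 Exchanges

Fix weights $w\ge0$, a $k$-optimal $F$ and a feasible $O$. Call the arcs of $F-O$ *old* and the arcs of $O-F$ *new*. Partition the old arcs into those that $O$ reverses and those whose edge it leaves unoriented:
$$R=\{a\in F:\bar a\in O\},\qquad U=(F-O)-R.$$

We define a bipartite *conflict graph* $H$ on the old and new arcs. Auxiliary graphs such as $H$ have *nodes* and *links*, and parallel links are allowed.

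At each vertex $v$, pair the old arcs leaving $v$ one-to-one with the new arcs leaving $v$, until one kind runs out. Do the same for the arcs entering $v$. Any such pairing may be used. Each pair is joined by a *degree link*. In addition, each $a\in R$ is joined to $\bar a$ by a *reversal link*. So a node has at most two degree links and at most one reversal link. Let $N(X)$ denote the set of neighbors of $X$ in $H$.

**Lemma 2.2** *Any set $X$ of at most $9^\ell$ new arcs has $w(X)\le w(N(X))$.*

**Proof:** Let $F'=(F-N(X))\cup X$. The reversal links ensure that $F'$ does not contain two opposite arcs.

Consider the arcs of $F'$ leaving a vertex $v$. They consist of arcs of $F\cap O$, at most one arc from each pair, and some unpaired arcs. The unpaired arcs leaving $v$ are all old or all new. Hence the out-degree of $v$ in $F'$ is at most the larger of its out-degrees in $F$ and $O$. The same holds for in-degrees, so $F'$ is feasible.

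Finally $|F\oplus F'|\le4|X|\le k$, so $w(F')\le w(F)$. □

The degree links alone form paths and cycles, which are easily cut into small exchanges. The next lemma bounds the cost of the reversal links.

**Lemma 2.3**
$$w(O)\le w(F)+\sum_{a\in R}\min\{w(a),\,w(\bar a)/2\}+w(O)/\ell .$$

**Proof:** Let $Q=\{\bar a: a\in R,\ w(\bar a)\le 2w(a)\}$. Delete from $H$ the nodes of $Q$ and all reversal links, and call the remaining components *segments*. A segment is a path (possibly a single node) or a cycle. At most two degree links join a path segment to $Q$, and none joins a cycle segment to $Q$.

Build a graph $K$ as follows.

(a) Take one copy of each node of $Q$ and two copies of each segment.

(b) Reproduce once each degree link between a segment and $Q$. If a segment has two such links, attach them to different copies of the segment.

(c) Consider each $a\in R$. If $\bar a\in Q$, link $\bar a$ to one of the two copies of $a$ made in (a). Otherwise attach to each of the two copies of $\bar a$ its own additional copy of $a$, as a leaf.

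A node of $K$ inherits the weight of its arc, and is old or new accordingly. The graph $K$ is bipartite with maximum degree at most 3. Its new nodes and its old nodes have total weights
$$W_{\rm new}=2w(O-F)-w(Q),\qquad W_{\rm old}=2w(F-O)+2\sum_{a\in R,\ \bar a\notin Q}w(a).$$
The construction also guarantees the following.

$(*)$ Every copy of a new arc $b$ is adjacent to a copy of each arc of $N(\{b\})$. If $b$ has two copies, they have no common neighbor.

We claim that no component of $K$ has more links than nodes. Call the components that exist after (b) *pieces*. Each copy of a segment has at most one link to $Q$, and no two nodes of $Q$ are adjacent. So a piece is either a path with exactly one node of $Q$, or a path or cycle with none. Assign to a piece of the first kind the link that (c) adds at its node of $Q$. Then no piece has more links than nodes. Every other link added in (c) comes with its own leaf. The claim follows.

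In each component of $K$ that has a new node, take a spanning tree rooted at a new node. By the claim, the component has at most one link outside this tree. The new nodes are exactly those of even depth. For $0\le i<\ell$, let $D_i$ be the set of nodes whose depth is congruent to $2i$ modulo $2\ell$. These sets partition the new nodes. Fix $i$ so that $D_i$ has weight at most $2w(O)/\ell$.

Removing $D_i$ cuts the trees into subtrees with at most $2\ell-1$ levels. Each has fewer than $9^\ell/2$ nodes. Let $Z$ be a component of $K-D_i$ containing a new node. It consists of at most two such subtrees, so it has at most $9^\ell$ nodes. Only new nodes were removed, so $Z$ contains all the neighbors in $K$ of its new nodes.

For $j=1,2$, let $X_j$ be the set of new arcs with at least $j$ copies in $Z$. By $(*)$, every arc of $N(X_j)$ has at least $j$ copies in $Z$. Lemma 2.2 gives
$$w(X_1)+w(X_2)\le w(N(X_1))+w(N(X_2)).$$
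The left side is the weight of the new nodes of $Z$. The right side is at most the weight of its old nodes.

Summing over $Z$ gives $W_{\rm new}-2w(O)/\ell\le W_{\rm old}$. Divide by 2 and add $w(F\cap O)$ to both sides:
$$w(O)\le w(F)+w(Q)/2+\sum_{a\in R,\ \bar a\notin Q}w(a)+w(O)/\ell .$$
By the definition of $Q$, this is the desired inequality. □

Lemma 2.3 establishes (I) for $\beta=0$.

### 2.3 Choosing the Weights

Consider an edge with arcs $a,\bar a$. Let $\pi$ give probabilities $x,y,z$ to the states $a,\bar a,\bot$. For (II) it suffices to find nonnegative weights satisfying
$$x\,w(a)+y\,w(\bar a)\ \ge\ x\,c(a)+y\,c(\bar a),\tag{2}$$
$$(1+\beta z)\,w(a)+(1-\beta)\,y\min\{w(a),w(\bar a)/2\}\ \le\ \gamma c(a),\tag{3}$$
$$(1+\beta z)\,w(\bar a)+(1-\beta)\,x\min\{w(\bar a),w(a)/2\}\ \le\ \gamma c(\bar a).\tag{4}$$
Indeed, (2) says that $c(o)-w(o)$ has nonpositive expectation. The rest of the regret is $w(f)-\gamma c(f)+h(f,o)$. It vanishes for $f=\bot$, and (3) and (4) make its expectation nonpositive for $f=a$ and $f=\bar a$. These two inequalities also imply $w\le\gamma c$.

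We state the next lemma for all $\beta$, since Section 3 uses it again.

**Lemma 2.4** *For symmetric profits, (II) holds with $\gamma=1+\max\{\beta,(1-\beta)/4\}$.*

**Proof:** Let $c$ be the common profit of $a$ and $\bar a$. Put $\alpha=(1-\beta)/2$, $g=1+\beta z$ and $\theta=x+y$. Define
$$w(a)=\gamma c\,\frac{g-\alpha y}{g^2-\alpha^2xy},\qquad w(\bar a)=\gamma c\,\frac{g-\alpha x}{g^2-\alpha^2xy}.$$
Both fractions have positive numerator and denominator, because $g\ge1$ and $\alpha\le1/2$. Substitution shows
$$g\,w(a)+\alpha y\,w(\bar a)=\gamma c=g\,w(\bar a)+\alpha x\,w(a).$$
This implies (3) and (4).

For (2) it suffices to show $\gamma(g\theta-2\alpha xy)\ge\theta(g^2-\alpha^2xy)$. The factor $g\theta-2\alpha xy=x(g-\alpha y)+y(g-\alpha x)$ is nonnegative. Since $z+\theta=1$,
$$\gamma\ge1+\beta z+\frac{1-\beta}{4}\,\theta=g+\frac{\alpha\theta}{2}.$$
So (2) follows from the identity
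$$\Big(g+\frac{\alpha\theta}{2}\Big)(g\theta-2\alpha xy)-\theta(g^2-\alpha^2xy)=\frac{\alpha g}{2}(x-y)^2 .\qquad\square$$

Taking $\beta=0$ and $\gamma=5/4$ in Lemmas 2.1, 2.3 and 2.4 gives our first bound.

**Corollary 2.5** *For symmetric profits and fixed $\epsilon>0$, ratio $4/5-\epsilon$ can be achieved in polynomial time.*

## 3 The Refined Algorithm

The basic analysis charges the whole loss to $R$. We now show that it can be charged to $U$ instead. The parameter $\beta$ divides the loss between these two sets.

### 3.1 New Exchanges

We keep the notation of Section 2.2. The idea is that when the pairing is chosen well, the conflicts caused by $R$ run along directed trails of $O$.

**Lemma 3.1**
$$w(O)\le w(F)+w(U)+\frac{w(O)+w(F)}{\ell}.$$

**Proof:** Choose the pairing at each vertex $v$ as follows. Suppose there are arcs $a\in R$ entering $v$ and $b\in R$ leaving $v$, neither yet paired at $v$. Pair $a$ with $\bar b$, as both enter $v$, and pair $b$ with $\bar a$, as both leave $v$. Call this a *double step*, and repeat it as long as possible.

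The arcs of $R$ that remain at $v$ now all enter $v$ or all leave it. Their reverses do the opposite. Complete the pairing arbitrarily. Then any pair consisting of an arc of $R$ and the reverse of an arc of $R$ was made in a double step.

Define a graph $J$ on the new arcs. Whenever $a\in R$ is paired at $v$ with a new arc $d$, join $\bar a$ to $d$ by a link labeled $v$. The two pairs of a double step specify the same link, and we include it only once.

We claim that a new arc $d$ has at most one link labeled $v$. Such a link can arise in two ways:

- $d$ is paired at $v$ with an arc of $R$;
- $\bar d$ belongs to $R$ and is paired at $v$.

Each way gives at most one link. If both apply, the two pairs belong to one double step and give the same link. This proves the claim. Every label at $d$ is an end of $d$, so $J$ has maximum degree at most 2.

Number the nodes consecutively along each path or cycle of $J$. For $0\le i<\ell$, let $D_i$ contain the nodes whose number is congruent to $i$ modulo $\ell$. Every component $X$ of $J-D_i$ has fewer than $2\ell$ nodes. So $w(X)\le w(N(X))$ by Lemma 2.2.

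Sum these inequalities over $X$, and count how often an old arc appears on the right. An arc of $U$ has at most two neighbors in $H$, so it appears at most twice. For $a\in R$, each neighbor of $a$ in $H$ is either $\bar a$ or a neighbor of $\bar a$ in $J$. Hence $a$ appears once if $\bar a\notin D_i$, and at most twice if $\bar a\in D_i$. Therefore
$$w(O-F)-w(D_i)\le 2w(U)+w(R)+w(\{a\in R:\bar a\in D_i\}).$$
Averaging over $i$ gives
$$w(O-F)\le w(F-O)+w(U)+\frac{w(O-F)+w(R)}{\ell}.$$
Adding $w(F\cap O)$ to both sides proves the lemma. □

The statements of Lemmas 2.3 and 3.1 do not refer to the pairing. So we may add $1-\beta$ times the first to $\beta$ times the second. This proves that **(I) holds for every $\beta\in[0,1]$.**

**Theorem 3.2** *For symmetric nonnegative profits and any fixed $\epsilon>0$, a feasible partial orientation of profit at least $(5/6-\epsilon)\mathrm{OPT}$ can be found in deterministic polynomial time. The time is $m^{2^{O(1/\epsilon)}}$ times a polynomial in the input size.*

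**Proof:** Take $\beta=1/5$. Lemma 2.4 gives (II) with $\gamma=6/5$. Now apply Lemma 2.1. □

*Remark.* The algorithm of [6] accepts edge multiplicities written in binary. For unit profits ours can too. Suppose there are $d$ distinct edges, and solve the LP relaxation, which has $2d$ variables. If its value is at least $12d$, rounding every variable down retains at least $5/6$ of the value. Otherwise $\mathrm{OPT}<12d$, so we can cap each multiplicity at $12d$ and list the edges individually.

### 3.2 General Profits

Property (I) holds for arbitrary nonnegative weights. Symmetry was used only in Lemma 2.4, which we now replace.

**Lemma 3.3** *For general profits, (II) holds with $\beta=0.2047$ and $\gamma=1+\beta$.*

**Proof:** We solve (2)–(4). If $y=0$, take $w(a)=c(a)$ and $w(\bar a)=0$. The case $x=0$ is symmetric. So assume $x,y>0$.

First we show that all $s,t\ge0$ satisfy
$$\min\{s,t/2\}+\min\{t,s/2\}\le\kappa\,(\sqrt s+\sqrt t)^2,\qquad\text{where }\kappa=\frac{3}{2(1+\sqrt2)^2}.\tag{5}$$
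This is clear if $s$ or $t$ is 0. Otherwise, by symmetry and scaling, assume $s\ge t=1$. Divide the left side by $(\sqrt s+1)^2$. For $1\le s\le2$ the quotient is $(1+s)/(2(1+\sqrt s)^2)$, which is increasing. For $s\ge2$ it is $3/(2(1+\sqrt s)^2)$, which is decreasing. So its maximum is its value $\kappa$ at $s=2$, proving (5). Since $\kappa<0.25736$, we also have $(1-\beta)\kappa\le\beta$.

Let $C=x\,c(a)+y\,c(\bar a)$, and consider the line segment
$$\Sigma=\{(s,t): s,t\ge0,\ xs+yt=C\}.$$
For a point of $\Sigma$, set $w(a)=s$ and $w(\bar a)=t$. Then (2) holds. The Cauchy–Schwarz inequality gives
$$xy(\sqrt s+\sqrt t)^2=\big(\sqrt y\sqrt{xs}+\sqrt x\sqrt{yt}\big)^2\le(x+y)\,C.$$
Let $L_3$ and $L_4$ denote the left sides of (3) and (4). Using (5),
$$xL_3+yL_4\ \le\ (1+\beta z)C+(1-\beta)\kappa(x+y)C\ \le\ (1+\beta)C\ =\ x\,\gamma c(a)+y\,\gamma c(\bar a).$$
Thus every point of $\Sigma$ satisfies (3) or (4).

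The points satisfying (3) form a closed set containing the end of $\Sigma$ with $s=0$. The points satisfying (4) form a closed set containing the end with $t=0$. Since $\Sigma$ is connected, some point satisfies both.

To compute suitable weights, replace each of the minima in (3) and (4) by one of its two arguments. This gives four linear systems in two nonnegative variables. At least one is feasible, and any solution of any of them satisfies (2)–(4). □

Since $1/1.2047>0.83008$, Lemma 2.1 with $\epsilon=0.00008$ gives the following.

**Theorem 3.4** *For arbitrary nonnegative arc profits, a feasible partial orientation of profit at least $0.83\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

## 4 Lower Bounds

Both versions of our problem contain the unit profit case, so they are MAXSNP-hard by [6]. In this section we show that bounded exchanges do not achieve our ratios without reweighting. As is usual for such bounds (see [8]), the examples have large girth.

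A *lift* of a graph replaces each vertex by $n$ copies, and each edge by a perfect matching between the copies of its ends. Degree bounds, profits and feasible partial orientations carry over to a lift. We use the standard fact that every finite multigraph has finite lifts of arbitrarily large girth. (This follows from the residual finiteness of free groups.)

**Theorem 4.1** *Let $k$ be any positive integer, and take $w=c$.*

*(i) Some instance with unit profits has a $k$-optimal solution of profit at most $\frac45\mathrm{OPT}$.*

*(ii) Some instance with general profits has a $k$-optimal solution of profit at most $\frac23\mathrm{OPT}$.*

**Proof:** (i) Take two triangles $s,u,v$ and $t,u',v'$, joined by the edge $(u,u')$. Let $\mathrm{in}(s)=\mathrm{out}(t)=0$, and let all other bounds be 1. The directed path $s,v,u,u',v',t$ is feasible and has 5 arcs. Let $F$ consist of the directed paths $s,u,v$ and $v',u',t$, with 4 arcs in all.

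Pass to a lift of girth greater than $3k$. The paths of the lifted $F$ partition the vertices. Let $F'$ be feasible with $|F\oplus F'|\le k$. Call an edge *added* if it is oriented in $F'$ but not in $F$.

Suppose $F'$ orients both edges of a copy of the path $s,u,v$. The degree bounds force the same directions as in $F$. Then $s$ and $u$ can accept no further edge. The other edge at $v$ comes from a copy of $s$, so it would have to enter $v$, which is impossible. The paths $v',u',t$ are symmetric. Hence every path of $F$ touched by an added edge has an edge that is unoriented in $F'$.

Contract the paths of $F$. By the girth, the at most $k$ added edges form a forest. So their number is at most the number of paths they touch. It follows that $|F'|\le|F|$.

(ii) Take vertices $u,v$ with all bounds 1, joined by three parallel edges with these profits:

| edge | from $u$ to $v$ | from $v$ to $u$ |
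|---|---|---|
| $e_1$ | 1 | 2 |
| $e_2$ | 0 | 1 |
| $e_3$ | 1 | 0 |

Directing $e_1$ to $u$ and $e_3$ to $v$ earns 3. Let $F$ direct $e_1$ to $v$ and $e_2$ to $u$, which earns 2.

Pass to a lift of girth greater than $k$. Let $F'$ be feasible with $|F\oplus F'|\le k$. We may assume that $F'$ has no arc of profit 0. Suppose $p$ edges oriented in $F$ become unoriented, and $q$ other edges change state. Each of the $p$ edges loses profit 1. Each of the $q$ edges is a reversed copy of $e_1$ or an added copy of $e_3$, and gains 1.

At both ends of an added copy of $e_3$, the copy of $e_1$ must be reversed or become unoriented. At both ends of a reversed copy of $e_1$, the copy of $e_2$ must become unoriented. So every vertex on a changed edge lies on one of the $p$ edges. The changed edges thus form a forest on at most $2p$ vertices. This gives $p+q\le2p$, and so $c(F')\le c(F)$. □
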